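\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{defn}[thm]{Definition}
\newdefinition{exmp}[thm]{Example}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Wr}{Wr}
\newcommand{\C}{\mathbb C}

\begin{document}
\begin{frontmatter}
\title{Short proofs of the single- and multi-experiment identifiability theorems\\ for rational ODE models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A function of the parameters of an ODE model is identifiable if generic input-output data determine its value.
For rational models over $\C$, with input-output equations given by a characteristic presentation, Ovchinnikov, Pillay, Pogudin, and Scanlon described all such functions.
Their first theorem obtains the functions identifiable from one experiment from the Wronskians of the monomials of the equations.
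Their second theorem says that the coefficients of the equations generate the functions identifiable from several experiments, and it bounds the number of experiments needed.
We give short proofs of both theorems, including the bound.
Apart from basic algebra, we use only Ritt reduction, the Wronskian criterion, and the description of a subfield as a fixed field.
We also show by an example that, contrary to a remark in the original paper, the monomials in the first theorem cannot be replaced by arbitrary groups of terms.
\end{abstract}
\begin{keyword}
parameter identifiability\sep multiple experiments\sep input-output equations\sep Wronskians\sep differential algebra
\end{keyword}
\end{frontmatter}

\section{Introduction}

This paper concerns the functions of the parameters of a rational ODE model that can be recovered from its inputs and outputs, assuming exact measurements of a generic solution.
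A standard way to look for such functions, which originates in~\cite{Ollivier}, is to eliminate the states and collect the coefficients of the resulting input-output equations.
One experiment need not determine these coefficients~\cite[Example~2.14]{HOPY}. This raises two questions:
\begin{enumerate}[label=(Q\arabic*),itemsep=0pt]
\item Which functions of the parameters does one experiment determine?
\item Do several experiments determine the coefficients, and how many are enough?
\end{enumerate}
Ovchinnikov, Pillay, Pogudin, and Scanlon answered both questions in~\cite[Theorems~11 and~19]{OPPS}, for input-output equations that form a characteristic presentation.
We restate their results as Theorems~\ref{thm:se} and~\ref{thm:me}.

We know of no proof of the first theorem other than the original one.
It extends an automorphism of the constants to a differential closure, builds auxiliary polynomials from the kernels of Wronskians, and compares two membership relations in a radical differential ideal.
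A further argument by contradiction then deals with the initials and separants.
The original proof of the second theorem studies a smallest vanishing minor of a matrix of experiments, invokes the uniqueness of characteristic presentations~\cite{BL}, and exchanges rows with a Wronskian. For the converse inclusion, it relies on~\cite{OPT}.
The second theorem without its bound also follows from~\cite[Proposition~5.4]{OPPS2}, again proved with minors, together with~\cite[Theorem~4.2 and Corollary~5.7]{OPT}.

Our contributions are the following:
\begin{itemize}[itemsep=0pt]
\item We derive Theorem~\ref{thm:se} from a single observation. Apply an automorphism that fixes the reduced Wronskian of an equation to the coefficients of any polynomial in the monomials of that equation. This does not change whether the polynomial vanishes on the data. The equation, its initial, and its separant are thereby treated together, and the automorphism never has to be extended.
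\item We derive the bound in Theorem~\ref{thm:me} by counting dimensions. The candidates for an input-output equation form a vector space, and every new experiment lowers its dimension until a line is left. The converse inclusion comes from the lemma already used for Theorem~\ref{thm:se}.
\item We give a counterexample to~\cite[Remark~12]{OPPS}, which asserts that Theorem~\ref{thm:se} remains valid for any grouping of the terms of the equations.
\end{itemize}

Several ingredients come from earlier work.
Testing membership in a field by automorphisms is the strategy of~\cite[Appendix~A.1]{OPPS} and~\cite[Theorem~4.2]{OPT}.
The former also contains the constancy of the reduced Wronskian, and the observation that initials and separants become combinations of the monomials of the equation after multiplication by a power of the leader.
Relations of minimal support appear in~\cite[Appendix~A.2]{OPPS} and~\cite[Theorem~4.7]{OPT}.
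Our dimension count is a linear analogue of the descending chain of varieties in~\cite[Proposition~5.10]{OPPS2}.
Whatever we need from these papers is proved below.

Section~\ref{sec:prelim} fixes the notation and lists the classical facts that we use.
The two theorems are stated in Sections~\ref{sec:se} and~\ref{sec:me}, and the counterexample is in Section~\ref{sec:example}.
The proofs of the theorems are in~\ref{sec:proofs}.

\section{Basic notions and notation}\label{sec:prelim}

\subsection{Background from differential algebra}

All fields have characteristic zero.
We write $k\{\bar w\}$ for the ring of differential polynomials in $\bar w$ over $k$, and $[\bar p]$ for the differential ideal generated by a set $\bar p$.
For a tuple $\bar a$ in a differential field containing $k$, the differential ring and the differential field that it generates over $k$ are $k\{\bar a\}$ and $k\langle\bar a\rangle$.
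The \emph{Wronskian} $\Wr(b_1,\ldots,b_n)$ is the $n\times n$ matrix $\big(b_j^{(i-1)}\big)$.
We say that a differential polynomial $q$ is \emph{supported on} $p$ if every monomial of $q$ occurs in $p$.

Fix a differential ranking.
The \emph{leader} $v$ of $p\in k\{\bar w\}\setminus k$ is the highest derivative occurring in $p$.
If $d=\deg_v p$, then the \emph{initial} of $p$ is the coefficient of $v^d$, and the \emph{separant} is $\partial p/\partial v$.
A polynomial is \emph{reduced} with respect to $p$ if it involves no proper derivative of $v$ and has degree less than $d$ in $v$.
A set is \emph{autoreduced} if its elements are reduced with respect to one another.
A \emph{characteristic set} of a prime differential ideal is an autoreduced subset of lowest rank; see~\cite[Section~I.10]{Kol}.

\begin{defn}[Characteristic presentation, {\cite[Definition~5]{OPPS}}]\label{def:pres}
A characteristic set $\bar p$ is a \emph{characteristic presentation} if, for every $p\in\bar p$,
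\begin{itemize}[itemsep=0pt]
\item some coefficient of $p$ equals $1$;
\item the initial of $p$ involves none of the leaders of $\bar p$;
\item every factor of $p$ that involves none of these leaders lies in $k$.
\end{itemize}
In particular, $p$ is coprime to its initial.
\end{defn}

We will use three classical facts.
\begin{description}[itemsep=0pt]
\item[(R)] Let $\bar p$ be a characteristic set of a prime differential ideal $J$, and let $H$ be the product of its initials and separants.
Then zero is the only element of $J$ reduced with respect to $\bar p$, and $H\notin J$. Moreover, every $q\in J$ satisfies $H^nq\in[\bar p]$ for some $n$ \cite[Sections~I.9 and~I.10]{Kol}.
\item[(W)] Elements of a differential field that are linearly independent over its constants have a nonsingular Wronskian \cite[Section~II.1, Theorem~1]{Kol}.
\item[(G)] If $F$ is a subfield of an algebraically closed field $L$, then every element of $L$ fixed by all automorphisms of $L$ over $F$ lies in $F$ \cite[Theorem~9.29]{Milne}.
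\end{description}

\subsection{Models, experiments, and identifiability}

We consider a model
\begin{equation}\label{eq:model}
\Sigma=\begin{cases}\bar x'=\bar f(\bar x,\bar\mu,\bar u),\\ \bar y=\bar g(\bar x,\bar\mu,\bar u),\end{cases}
\end{equation}
with states $\bar x$, inputs $\bar u$, outputs $\bar y$, and constant parameters $\bar\mu$, where $\bar f$ and $\bar g$ are rational over $\C$.
From now on, $k:=\C(\bar\mu)$ and $\bar w:=(\bar y,\bar u)$.
For a common denominator $Q$ of $\bar f$ and $\bar g$, put
\[
I_\Sigma:=[Q\bar x'-Q\bar f,\ Q\bar y-Q\bar g]:Q^\infty\subset k\{\bar x,\bar y,\bar u\},\qquad J:=I_\Sigma\cap k\{\bar w\}.
\]
A \emph{generic solution} is a tuple whose ideal of differential relations over $k$ is $I_\Sigma$.
The system $\Sigma_N$ consists of $N$ copies of $\Sigma$ that share $\bar\mu$ and have separate states, inputs, and outputs.

It is convenient to realize all experiments in one field (cf.~\cite[Lemmas~3.1 and~3.2]{HOPY} and~\cite[Notation~4.3]{DPR}).
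Let $K$ be the field of rational functions over $k$ in independent variables $\bar x_i,\bar u_i,\bar u_i',\bar u_i'',\ldots$ for $i\geqslant1$.
Give it the derivation that vanishes on $k$, sends $\bar u_i^{(j)}$ to $\bar u_i^{(j+1)}$, and sends $\bar x_i$ to $\bar f(\bar x_i,\bar\mu,\bar u_i)$. Set
\[
\bar a_i:=\big(\bar g(\bar x_i,\bar\mu,\bar u_i),\,\bar u_i\big),\qquad \bar a:=\bar a_1,\qquad E_N:=\C\langle\bar a_1,\ldots,\bar a_N\rangle.
\]
The tuples $(\bar x_i,\bar a_i)$ with $i\leqslant N$ form a generic solution of $\Sigma_N$.
Indeed, they satisfy its equations, and the denominator does not vanish at them. Conversely, every differential polynomial, multiplied by a power of the denominator, is congruent modulo $I_{\Sigma_N}$ to a polynomial in the independent variables.

In particular, each $\bar a_i$ has vanishing ideal $J$ over $k$, so $J$ is prime.
Since different experiments involve disjoint sets of variables, we also have:
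\begin{description}
\item[(D)] For every $N$, the fields $k\langle\bar a_1,\ldots,\bar a_N\rangle$ and $k\langle\bar a_{N+1}\rangle$ are linearly disjoint over $k$. Hence
$k\{\bar a_1,\ldots,\bar a_N\}\cong k\{\bar a_1\}\otimes_k\cdots\otimes_k k\{\bar a_N\}$.
\end{description}

\begin{defn}[Identifiability, {\cite[Definitions~7 and~16]{OPPS}}]
A function $h\in k$ is \emph{$N$-experiment identifiable} if $h\in E_N$.
It is \emph{identifiable} if this holds for $N=1$, and \emph{multi-experiment identifiable} if it holds for some $N$.
\end{defn}

\begin{defn}[Input-output equations]
A set of \emph{input-output equations} of $\Sigma$ is a characteristic presentation of $J$ with respect to some differential ranking.
\end{defn}

We fix such a set $\bar p=\{p_1,\ldots,p_m\}$ and denote the product of its initials and separants by $H$.

\section{Main result: Single-experiment identifiability}\label{sec:se}

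\subsection{Preparation for Theorem~\ref{thm:se}}

For $p\in\bar p$, list the monomials of $p$ in any order, evaluate them at $\bar a$, and let $W_p$ be the Wronskian of the resulting elements.
Let $F(\bar p)$ be the field generated over $\C$ by the entries of the reduced row echelon forms of $W_{p_1},\ldots,W_{p_m}$.

\subsection{Statement of main result}

\begin{thm}[{\cite[Theorem~11]{OPPS}}]\label{thm:se}
For every model~\eqref{eq:model} and every set $\bar p$ of its input-output equations, a function $h\in\C(\bar\mu)$ is identifiable if and only if $h\in F(\bar p)$.
\end{thm}

\section{Main result: Multi-experiment identifiability}\label{sec:me}

\subsection{Preparation for Theorem~\ref{thm:me}}

A function $h\in k$ is \emph{input-output identifiable} if it lies in the field generated over $\C$ by the coefficients of $\bar p$.
For each $i$, choose any decomposition
\begin{equation}\label{eq:decomp}
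p_i=f_{i,s_i+1}+\sum_{j=1}^{s_i}c_{i,j}f_{i,j},\qquad c_{i,j}\in k,\quad f_{i,j}\in\C\{\bar w\},
\end{equation}
and put
\[
r_i:=\rank\Wr\big(f_{i,1}(\bar a),\ldots,f_{i,s_i}(\bar a)\big).
\]
Thus $r_i$ is the rank of $\Wr(f_{i,1},\ldots,f_{i,s_i})$ modulo $I_\Sigma$.
The expansion into monomials is one such decomposition, since $p_i$ has a coefficient equal to $1$.
In general, the $f_{i,j}$ may contain monomials that do not occur in $p_i$. They are assumed linearly independent in~\cite{OPPS}, but we will not need this.

\subsection{Statement of main result}

\begin{thm}[{\cite[Theorem~19]{OPPS}}]\label{thm:me}
For every model~\eqref{eq:model} and every set $\bar p$ of its input-output equations, the multi-experiment identifiable functions are exactly the input-output identifiable ones.
For any decompositions~\eqref{eq:decomp}, all of them are $N$-experiment identifiable as soon as
\[
N\geqslant\max_{1\leqslant i\leqslant m}(s_i-r_i+1).
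\]
\end{thm}

\begin{exmp}[The dimension count]
The model $x'=0$, $y_1=x$, $y_2=\theta x+\theta^2$ from~\cite[Example~17]{OPPS} has input-output equations $y_1'$ and $p=y_2-\theta y_1-\theta^2$.
For $p$ we have $s=2$ and $r=1$.
Each experiment supplies a point in the $(y_1,y_2)$-plane.
The combinations of $y_2,y_1,1$ that vanish at the first point form a two-dimensional space, and the second point leaves only the multiples of $p$.
\end{exmp}

\section{Example: the monomials in Theorem~\ref{thm:se} cannot be grouped}\label{sec:example}

According to~\cite[Remark~12]{OPPS}, one may define $W_p$ using any $q_1,\ldots,q_n\in\C\{\bar w\}$ of which $p$ is a $k$-linear combination.
To see that this is false, consider
\[
x_1'=x_2'=0,\qquad y_1=x_1,\quad y_2=x_2,\quad y_3=\frac{x_2-\mu_2}{x_1-\mu_1},\quad y_4=\frac{x_2-\mu_2}{x_1^2-\mu_1^2}.
\]
Both parameters are identifiable, because $\mu_1=y_3/y_4-y_1$ and $\mu_2=y_2-(y_1-\mu_1)y_3$.
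For the elimination ranking with $y_1<y_2<y_3<y_4$, the input-output equations are $p_1=y_1'$, $p_2=y_2'$, and
\[
p_3=(y_1y_3-y_2)-\mu_1y_3+\mu_2,\qquad p_4=(y_1^2y_4-y_2)-\mu_1^2y_4+\mu_2.
\]
Indeed, this is an autoreduced subset of $J$, and the polynomials reduced with respect to it form the ring $k[y_1,y_2]$, which meets $J$ in zero. So it is a characteristic set.
The initials of $p_3$ and $p_4$ are $y_1-\mu_1$ and $y_1^2-\mu_1^2$. Both are coprime to $y_2-\mu_2$, so the conditions of Definition~\ref{def:pres} hold.

Group the terms of $p_3$ and $p_4$ as displayed.
All outputs are constant, so only the first row of each Wronskian can be nonzero.
In place of $F(\bar p)$, we therefore obtain the subfield
\[
\widetilde F=\C\big(y_3,\ y_4,\ x_1y_3-x_2,\ x_1^2y_4-x_2\big)\subset\C(\mu_1,\mu_2,x_1,x_2),
\]
where $y_3$ and $y_4$ stand for their values.
The involution $\tau$ exchanging $(x_1,x_2)$ and $(\mu_1,\mu_2)$ fixes $y_3$ and $y_4$.
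It also fixes the other two generators, since $x_1y_3-x_2=\mu_1y_3-\mu_2$ and $x_1^2y_4-x_2=\mu_1^2y_4-\mu_2$.
Hence
\[
\C(\mu_1,\mu_2)\cap\widetilde F\subset\C(\mu_1,\mu_2)\cap\C(x_1,x_2)=\C,
\]
and both identifiable parameters are missed.

Applying $\tau$ to the coefficients of $p_3$ gives $(y_1-x_1)y_3-(y_2-x_2)$. This polynomial vanishes at $\bar a$, but so does its initial.
The proof below shows that this cannot happen when monomials are used.

\appendix
\section{Proofs of the main results}\label{sec:proofs}

Extend the derivation of $K$ to an algebraic closure $\Omega$, and let $L$ be the field of constants of $\Omega$.
An element algebraic over the constants is constant, so $L$ is algebraically closed. It contains $k$.
For an automorphism $\sigma$ of $L$ and $q\in k\{\bar w\}$, let $q^\sigma\in L\{\bar w\}$ be obtained by applying $\sigma$ to the coefficients of $q$.

\subsection{Single-experiment identifiability}

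\begin{lem}\label{lem:wr}
Let $b_1,\ldots,b_n\in\Omega$, and let $R$ be the reduced row echelon form of $W=\Wr(b_1,\ldots,b_n)$.
Then the entries of $R$ lie in $L\cap\C\langle b_1,\ldots,b_n\rangle$, and, for every $\gamma\in L^n$,
\[
\gamma_1b_1+\cdots+\gamma_nb_n=0\iff R\gamma=0.
\]
In particular, $\rank W$ is the dimension of the $L$-span of $b_1,\ldots,b_n$.
\end{lem}

\begin{proof}
The entries of $W\gamma$ are $\sum\gamma_jb_j$ and its derivatives, which gives the equivalence.
Row reduction does not leave $\C\langle b_1,\ldots,b_n\rangle$.
Select the $b_j$ that are not $L$-linear combinations of their predecessors.
By~(W), the corresponding columns of $W$ are linearly independent, and every other column is an $L$-linear combination of the selected columns before it.
So the selected columns are the pivot columns, and the coefficients of these combinations are the remaining nonzero entries of $R$.
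\end{proof}

\begin{lem}\label{lem:fix}
Let $\sigma$ be an automorphism of $L$ over $\C$. Suppose that $p^\sigma(\bar a_i)=0$ and $H^\sigma(\bar a_i)\neq0$ for all $p\in\bar p$ and $i\leqslant N$.
Then $\sigma$ fixes every $h\in k\cap E_N$.
\end{lem}

\begin{proof}
Since $\sigma$ sends constants to constants, $q\mapsto q^\sigma(\bar a_i)$ is a homomorphism of differential rings $k\{\bar w\}\to\Omega$.
It kills $\bar p$ but not $H$, so it kills $J$ by~(R).
It therefore induces a ring homomorphism $k\{\bar a_i\}\to\Omega$ that equals $\sigma$ on $k$ and the identity on $\C\{\bar a_i\}$.
By~(D), these maps for $i\leqslant N$ combine into one ring homomorphism on $k\{\bar a_1,\ldots,\bar a_N\}$.
Write $hB=A$ with $A,B\in\C\{\bar a_1,\ldots,\bar a_N\}$ and $B\ne0$.
Applying the homomorphism gives $\sigma(h)B=A$, so $\sigma(h)=h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:se}]
Lemma~\ref{lem:wr} gives $F(\bar p)\subset L\cap E_1$, so the elements of $k\cap F(\bar p)$ are identifiable.
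For the converse, by~(G), it suffices to show that every automorphism $\sigma$ of $L$ over $F(\bar p)$ satisfies the hypotheses of Lemma~\ref{lem:fix} with $N=1$.

Let $p\in\bar p$, and let $R$ be the reduced row echelon form of $W_p$. The automorphism $\sigma$ fixes $R$.
Thus, if $q\in k\{\bar w\}$ is supported on $p$ and has coefficient vector $\gamma$, Lemma~\ref{lem:wr} gives
\begin{equation}\label{eq:key}
q(\bar a)=0\iff R\gamma=0\iff R\,\sigma(\gamma)=0\iff q^\sigma(\bar a)=0.
\end{equation}
Let $v$, $I$, and $S$ be the leader, initial, and separant of $p$, and let $d=\deg_vp$.
The polynomials $p$, $v^dI$, and $vS$ are all supported on $p$.
Applied to the first, \eqref{eq:key} gives $p^\sigma(\bar a)=0$.
If $v(\bar a)\ne0$, the other two do not vanish at $\bar a$ by~(R), so \eqref{eq:key} gives $I^\sigma(\bar a)\neq0$ and $S^\sigma(\bar a)\neq0$.

If $v(\bar a)=0$, then $d=1$, for otherwise $v$ would be a nonzero reduced element of $J$.
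Then $p-Iv$ is a reduced element of $J$, so $p=Iv$.
As $p$ is coprime to $I$, we get $I=S\in k\setminus\{0\}$, and the same two inequations hold.
Therefore $H^\sigma(\bar a)\neq0$.
\end{proof}

\subsection{Multi-experiment identifiability}

\begin{lem}\label{lem:support}
Let $p\in\bar p$, and let $q$ be supported on $p$ and have coefficients in $k\langle\bar a_1,\ldots,\bar a_N\rangle$.
If $q(\bar a_{N+1})=0$, then $q$ is a scalar multiple of $p$.
\end{lem}

\begin{proof}
Write $q=\sum\lambda_jq_j$, where the $\lambda_j\in k\langle\bar a_1,\ldots,\bar a_N\rangle$ are linearly independent over $k$ and the $q_j\in k\{\bar w\}$ are supported on $p$.
By~(D), each $q_j$ vanishes at $\bar a_{N+1}$. We may therefore assume that $q\in J$.

Let $v$ be the leader of $p$, let $d=\deg_vp$, and let $I$ and $\widetilde I$ be the coefficients of $v^d$ in $p$ and $q$.
Then $\widetilde I$ is supported on $I$, so neither of them involves a leader of $\bar p$.
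It follows that $Iq-\widetilde Ip\in J$ is reduced: it involves only derivatives occurring in $p$, its degree in $v$ is less than $d$, and its degree in any other leader is at most that of $p$.
By~(R), $Iq=\widetilde Ip$.
Since $I$ is coprime to $p$, it divides $\widetilde I$.
As $\deg\widetilde I\leqslant\deg I$, the quotient lies in $k$, and so $q\in kp$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:me}]
An automorphism of $L$ that fixes $\C$ and the coefficients of $\bar p$ leaves $\bar p$ and $H$ unchanged. It thus satisfies the hypotheses of Lemma~\ref{lem:fix} for every $N$.
By~(G), every multi-experiment identifiable function is input-output identifiable.

It remains to show that the coefficients of $p_i$ lie in $E_N$ for $N\geqslant s_i-r_i+1$.
We drop the index $i$. Let $T$ be the $L$-span of $f_1,\ldots,f_{s+1}$ in $L\{\bar w\}$, and put
\[
V_N:=\{q\in T\mid q\text{ is supported on }p\text{ and }q(\bar a_1)=\cdots=q(\bar a_N)=0\}.
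\]
These $L$-spaces form a descending chain, and all of them contain $p$.
Evaluation at $\bar a$ has rank at least $r$ on $T$ by Lemma~\ref{lem:wr}, so
\[
\dim V_1\leqslant s+1-r.
\]
For $q$ supported on $p$, the condition $q\in T$ is a linear system over $\C$ in the coefficients of $q$.
By Lemma~\ref{lem:wr}, the vanishing conditions are a linear system over $L\cap E_N$.
Hence $V_N$ has a basis of polynomials with coefficients in $E_N$.

If $\dim V_N>1$, some element of this basis is not proportional to $p$.
By Lemma~\ref{lem:support}, it does not vanish at $\bar a_{N+1}$, so $\dim V_{N+1}<\dim V_N$.
Consequently $V_N=Lp$ for all $N\geqslant s-r+1$.
For such $N$, a nonzero scalar multiple of $p$ has its coefficients in $E_N$.
Since one coefficient of $p$ equals $1$, the coefficients of $p$ itself lie in $E_N$.
\end{proof}

\end{document}
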